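\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\dx}{d_{\mathsf{X}}}
\newcommand{\dm}{d_{\mathsf{M}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of emergence in linear systems:\\ Why do stable predictions need so many parameters?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why does a small model fail to predict a non-ergodic linear system? According to a theorem of Ziemann, Matni and Pappas, a model class whose dimension lies below a quadratic threshold has diverging risk on some small perturbation of the system, and also on some change of its basis. We give a short, elementary proof, with thresholds that are never smaller and often larger. It consists of one compactness argument and two direct choices of a hard instance. It needs no reduction to a single eigenvalue, no Gramian growth estimate and no orbit--stabilizer computation. The original argument for the change of basis presumes one Jordan block per unstable eigenvalue, and without this condition the claim can fail. We therefore also find the exact threshold for every Jordan structure, which proves the claim for precisely those systems for which it is true.
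\end{abstract}

\section{Introduction}

Consider a learner that predicts the next state of the linear dynamical system
\begin{equation}\label{eq:lds}
    X_{t+1}=BX_t+W_t,\qquad X_1=W_0,\qquad B\in\R^{\dx\times\dx}.
\end{equation}
The noise vectors $W_0,W_1,\dots$ are independent, centered and square integrable. For $t\geq1$ they have a common covariance $\Sigma_W\succeq\sigma^2I$ with $\sigma>0$. The learner predicts $A(\theta)X_t$, where $\theta$ ranges over a smooth manifold $\sfM$ of dimension $\dm$. Its best excess risk over the horizon $T$ is
\begin{equation}\label{eq:risk}
    \ell_T(\sfM,B)\triangleq\inf_{\theta\in\sfM}\sum_{t=1}^{T-1}\E\|(A(\theta)-B)X_t\|^2 .
\end{equation}
\citet{zmp} proposed this setting as a model for the abilities that appear in language models only beyond a certain scale \citep{wei}. The question is the following.

\begin{quote}
\textbf{Q:} \textit{Fix a nominal system $A_\star$. How large must $\dm$ be for $T^{-1}\ell_T(\sfM,B)$ to stay bounded for every $B$ close to $A_\star$, or for every $B$ similar to $A_\star$?}
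\end{quote}

Call an eigenvalue \emph{unstable} if its modulus is at least one. Let $m_1,m_2,\dots$ be the algebraic multiplicities of the distinct unstable eigenvalues of $A_\star$, and set
\begin{equation}
    d_\star^2\triangleq\sum_i m_i^2,\qquad u\triangleq d_{\star,1}\triangleq\sum_i m_i .
\end{equation}
The main theorem of \citet[Theorem 3.1]{zmp} asserts that $T^{-1}\ell_T(\sfM,B)\to\infty$
\begin{itemize}
    \item[(I)] for some $B$ in any given neighborhood of $A_\star$, if $\dm<d_\star^2$;
    \item[(II)] for some $B=P^{-1}A_\star P$, if $\dm<d_\star^2-d_{\star,1}$.
\end{itemize}

Theirs is the only earlier proof we know of. It passes to a Jordan basis, reduces to a single eigenvalue, and uses that the smallest eigenvalue of the Gramian of a Jordan matrix grows at least linearly. For (II) it then computes the dimension of a similarity orbit from the orbit--stabilizer theorem and the centralizer of a Jordan block. The reduction and the growth estimate are stated there with little argument. The reduction is delicate, since different eigenvalues share the learner's parameters and a perturbation can split an eigenvalue.

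We keep the plan of \citet{zmp}: bounded risk forces an exact match, and a small class cannot match every system. Our observation is that the plan can be carried out without any of the steps just listed.

\section{Contribution}

In informal terms, we prove the following.

\begin{theorem*}[Informal version of Theorem~\ref{thm:main}]
Withstanding small perturbations takes at least $u^2$ parameters. If each unstable eigenvalue has one Jordan block, withstanding changes of basis takes at least $\dx(u-1)$ parameters.
\end{theorem*}

Section~\ref{sec:main} contains the entire proof, which rests on two simplifications.
\begin{itemize}
    \item We never estimate how fast the state grows. By compactness, bounded risk yields one hypothesis $A$ with $(A-B)B^k\to0$. This forces $A=B$ on the unstable subspace, for all eigenvalues at once.
    \item We count trajectories instead of matrices. A change of basis turns $v,A_\star v,\dots,A_\star^{u-1}v$ into any linearly independent sequence that starts at $v$. The learner has to reproduce this sequence, which has $\dx(u-1)$ free coordinates.
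\end{itemize}

The condition on Jordan blocks is also used by \citet{zmp}, when they compute the centralizer. It is missing from their statement, and (II) is false in general: if $A_\star=I_2$, the class $A(\theta)=\theta I_2$ has zero risk in every basis, although $\dm=1<4-2$. Section~\ref{sec:general} settles the systems that their argument does not cover.

\begin{theorem*}[Informal version of Theorem~\ref{thm:exact}]
For every $A_\star$, the number of parameters needed to withstand changes of basis is exactly a sum $\tau$ of two ranks. Hence \textnormal{(II)} holds for $A_\star$ if and only if $d_\star^2-d_{\star,1}\leq\tau$.
\end{theorem*}

\begin{remark}
\citet[Theorem 4.1]{zmp} also state an extension to hidden states, namely that short linear filters have diverging risk on a scalar random walk observed in noise of variance $\Sigma_V$. We do not pursue it, because it fails as stated. The filter of length one that predicts the observation $Y_t$ by $Y_{t-1}$ satisfies, by Jensen's inequality,
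$\E(Y_{t-1}-\E[Y_t\mid Y_{1:t-1}])^2\leq\E(Y_{t-1}-Y_t)^2=\Sigma_W+2\Sigma_V$ for all $t\geq2$.
\end{remark}

\section{Emergence from the Unstable Subspace}\label{sec:main}

We first spell out what a parametric class is. Manifolds are second countable and need not be connected.

\begin{assumption}\label{ass:class}
The map $\theta\mapsto A(\theta)$ is $C^1$, and its image $A(\sfM)$ is closed in $\R^{\dx\times\dx}$.
\end{assumption}

Both conditions are implicit in the original proof. It counts dimensions, and it takes the infimum in \eqref{eq:risk} to be attained, which for $T\geq3$ holds for all $B$ exactly when $A(\sfM)$ is closed. Neither condition can be omitted. A space-filling curve, or a smooth curve through all rational matrices, has $\dm=1$ and $\ell_T(\sfM,B)=0$ for all $B$ and $T$. Remark~\ref{rem:nonclosed} gives what remains true without closedness.

\begin{theorem}\label{thm:main}
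Impose Assumption~\ref{ass:class}, and let $A_\star$ have spectral radius at least one.
\begin{enumerate}
    \item If $\dm<u^2$, then for every $\e>0$ there is a real matrix $B$ with $\|B-A_\star\|\leq\e$ and
    \begin{equation}
        \lim_{T\to\infty}T^{-1}\ell_T(\sfM,B)=\infty .
    \end{equation}
    \item If each unstable eigenvalue of $A_\star$ has one Jordan block and $\dm<\dx(u-1)$, then there is a real invertible $P$ with
    \begin{equation}
        \lim_{T\to\infty}T^{-1}\ell_T(\sfM,P^{-1}A_\star P)=\infty .
    \end{equation}
\end{enumerate}
\end{theorem}

These thresholds are at least those in (I) and (II), because $d_\star^2\leq u^2$ and $d_\star^2-d_{\star,1}\leq u(u-1)\leq\dx(u-1)$. For instance, when the unstable eigenvalues are simple, the original thresholds are $u$ and $0$.

We use two textbook facts.
\begin{itemize}
    \item[(a)] A $C^1$ map from a $d$-dimensional manifold to $\R^p$, $d<p$, has an image of measure zero. Indeed, the map is Lipschitz on each of countably many coordinate cubes, so the image of each cube is covered by $O(\delta^{-d})$ balls of volume $O(\delta^p)$.
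    \item[(b)] A real $u\times u$ matrix $C$ with one Jordan block per eigenvalue has a cyclic vector, that is, a vector $v$ such that $v,Cv,\dots,C^{u-1}v$ is a basis of $\R^u$ \citep[Section 7.2]{hk}.
\end{itemize}

The next lemma turns divergence of the risk into linear algebra.

\begin{lemma}\label{lem:match}
Let $A(\sfM)$ be closed. Suppose that $BR=RC$, where $R\in\R^{\dx\times u}$ and all eigenvalues of $C\in\R^{u\times u}$ are unstable. If $A(\theta)R\neq RC$ for every $\theta\in\sfM$, then $T^{-1}\ell_T(\sfM,B)\to\infty$.
\end{lemma}

\begin{proof}
Put $S_N(A)\triangleq\sum_{k=0}^N\|(A-B)B^k\|_F^2$. The terms of $X_t=\sum_{k=0}^{t-1}B^kW_{t-1-k}$ are independent and centered, so $\E\|(A-B)X_t\|^2\geq\sigma^2S_N(A)$ for $t\geq N+2$. Therefore
\begin{equation}\label{eq:lower}
    \sum_{t=1}^{T-1}\E\|(A-B)X_t\|^2\geq\frac{\sigma^2T}{2}\,S_N(A)\qquad\text{for }T\geq2N+4 .
\end{equation}
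Suppose that, for some finite $c$, we have $\ell_T(\sfM,B)<cT$ for infinitely many $T$. By \eqref{eq:lower}, each of the sets $\{A\in A(\sfM):S_N(A)\leq2c/\sigma^2\}$ is nonempty. They decrease with $N$, and they are compact because $S_N(A)\geq\|A-B\|_F^2$. So they have a common point $A$. For this point $(A-B)B^k\to0$, and thus
\begin{equation}
    (AR-RC)C^k=(A-B)B^kR\to0 .
\end{equation}
The complex row vectors $y$ with $yC^k\to0$ form a subspace invariant under $y\mapsto yC$. This subspace contains no eigenvector, since $yC=\lambda y$ gives $\|yC^k\|\geq\|y\|$. Hence it is zero. It contains the rows of $AR-RC$, so $AR=RC$, a contradiction.
\end{proof}

Let $U\subseteq\R^{\dx}$ be the unstable subspace of $A_\star$, the $u$-dimensional invariant subspace that belongs to its unstable eigenvalues. If the columns of $Q$ are a basis of $U$, then
\begin{equation}\label{eq:QC}
    A_\star Q=QC
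\end{equation}
for a matrix $C\in\R^{u\times u}$ all of whose eigenvalues are unstable. Each part of the theorem comes from one choice of $Q$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, take $Q$ with orthonormal columns. The real matrices $C'$ with $\|C'-C\|<\e$ and all eigenvalues of modulus greater than one form an open set. It is nonempty, as it contains $(1+\delta)C$ for small $\delta>0$. By (a), it contains some $C'$ outside the image of
\begin{equation}
    \theta\mapsto Q^\top A(\theta)Q\in\R^{u\times u}.
\end{equation}
Set $B=A_\star+Q(C'-C)Q^\top$. Then $\|B-A_\star\|<\e$ and $BQ=QC'$. An equality $A(\theta)Q=QC'$ would give $Q^\top A(\theta)Q=C'$, which we have excluded. So Lemma~\ref{lem:match} applies.

For the second part, use (b) to take $Q=[\,v,A_\star v,\dots,A_\star^{u-1}v\,]$, so that $Ce_k=e_{k+1}$ for $k<u$. The tuples $(x_1,\dots,x_{u-1})$ for which $R=[\,v,x_1,\dots,x_{u-1}\,]$ has rank $u$ form a nonempty open set. By (a), one of them lies outside the image of
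\begin{equation}
    \theta\mapsto\big(A(\theta)v,\dots,A(\theta)^{u-1}v\big)\in\R^{\dx(u-1)} .
\end{equation}
Choose an invertible $P$ with $PR=Q$ and set $B=P^{-1}A_\star P$. Then $BR=RC$ by \eqref{eq:QC}. An equality $A(\theta)R=RC$, read column by column, would give $x_k=A(\theta)^kv$ for all $k<u$, which we have excluded. So Lemma~\ref{lem:match} applies again.
\end{proof}

\begin{remark}\label{rem:nonclosed}
The choice of $B$ did not use closedness. If $A(\sfM)$ is not closed, we may still apply Lemma~\ref{lem:match} to each one-point class $\{A(\theta)\}$. Thus, on the same $B$, the normalized risk of every fixed hypothesis diverges. Closedness matters only because \eqref{eq:risk} lets $\theta$ depend on $T$.
\end{remark}

\section{General Systems and the Role of the Jordan Structure}\label{sec:general}

Theorem~\ref{thm:main} covers every case treated by the original proof. We now ask what becomes of (II) when an unstable eigenvalue has several Jordan blocks. Fix $Q$ and $C$ as in \eqref{eq:QC}. For a real $s\times s$ matrix $D$, let $r(D)$ be the rank of the linear map $Y\mapsto DY-YC$ on $\R^{s\times u}$. Define
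\begin{equation}\label{eq:tau}
    \tau\triangleq r(C)+\min_{D\in\R^{(\dx-u)\times(\dx-u)}}r(D).
\end{equation}
If $\dx=u$, the second term is zero and the corresponding blocks below are absent.

\begin{theorem}\label{thm:exact}
Let $A_\star$ have spectral radius at least one.
\begin{enumerate}
    \item If Assumption~\ref{ass:class} holds and $\dm<\tau$, then $T^{-1}\ell_T(\sfM,P^{-1}A_\star P)\to\infty$ for some real invertible $P$.
    \item Some class with $\dm=\tau$ satisfies Assumption~\ref{ass:class} and has $\sup_TT^{-1}\ell_T(\sfM,P^{-1}A_\star P)<\infty$ for every real invertible $P$.
\end{enumerate}
\end{theorem}

The first part proves (II) whenever $d_\star^2-d_{\star,1}\leq\tau$, and the second refutes it for every other $A_\star$. The second part also shows that the bound $\dx(u-1)$ in Theorem~\ref{thm:main} is optimal when some unstable eigenvalue $\lambda$ is real. In that setting $I,C,\dots,C^{u-1}$ are independent and commute with $C$, so $r(C)\leq u(u-1)$, while $r(\lambda I_{\dx-u})=(\dx-u)(u-1)$.

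\begin{proof}
For the first part, suppose that $AR=RC$ with $R$ of rank $u$. In a basis that begins with the columns of $R$, the matrix $A$ has the form $\left[\begin{smallmatrix}C&E\\0&D\end{smallmatrix}\right]$, and the map $Y\mapsto AY-YC$ becomes
\begin{equation}
    (Y_1,Y_2)\mapsto(CY_1-Y_1C+EY_2,\;DY_2-Y_2C).
\end{equation}
This map is block triangular, so its rank is at least $r(C)+r(D)\geq\tau$.

Consequently, whenever the linear system $A(\theta)R=RC$ has a solution $R$ of rank $u$, some $\tau\times\tau$ minor of its coefficient matrix is nonzero. On the open set of $\theta$ where a given minor is nonzero, Cramer's rule expresses $\tau$ entries of any solution as $C^1$ functions of $\theta$ and the other $\dx u-\tau$ entries. There are finitely many minors, and $\dm+\dx u-\tau<\dx u$. By (a), some $R$ of rank $u$ therefore solves the system for no $\theta$. Choose an invertible $P$ with $PR=Q$ and apply Lemma~\ref{lem:match} to $B=P^{-1}A_\star P$.

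For the second part, let $D$ attain the minimum in \eqref{eq:tau}, and consider the matrices
\begin{equation}\label{eq:family}
    A=\Pi\begin{bmatrix}C'&0\\YC'-DY&D\end{bmatrix}\Pi^\top,\qquad C'=GCG^{-1},
\end{equation}
where $\Pi$ is a permutation matrix, $G\in\R^{u\times u}$ is invertible and $Y\in\R^{(\dx-u)\times u}$. By Lemma~\ref{lem:param}, they all belong to one class with $\dm=\tau$ that satisfies Assumption~\ref{ass:class}.

Given $B=P^{-1}A_\star P$, the matrix $R=P^{-1}Q$ has $u$ independent rows. Hence $R=\Pi\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]G$ for some $\Pi$, $Y$ and $G$ as above. The corresponding matrix \eqref{eq:family} satisfies
\begin{equation}
    AR=\Pi\begin{bmatrix}I\\Y\end{bmatrix}C'G=RC=BR .
\end{equation}
So $A-B$ vanishes on the unstable subspace of $B$. On the complementary invariant subspace, $B^k$ decays geometrically. It follows that $\sum_k\|(A-B)B^k\|_F^2<\infty$, and so $\E\|(A-B)X_t\|^2$ is bounded in $t$.
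\end{proof}

\section{Discussion}

The phase transition found by \citet{zmp} comes down to one linear equation, $A(\theta)R=RC$, which says that the learner is exact on the unstable subspace. The equation also shows that the learner pays for not knowing where this subspace lies. In their numerical example, $\dx=7$ and the unstable part is one real Jordan block of size $u=4$. Fitting $16$ entries succeeds there because $U$ is spanned by the first four coordinate vectors. In an unknown basis exactly $21$ parameters are needed, whereas (II) gives $12$.

The tools we have used are classical. The eigenvector argument that ends Lemma~\ref{lem:match} is the one behind the Popov--Belevitch--Hautus test \citep{hautus}. For the relation between cyclic vectors, companion matrices and the matrices $[\,v,Av,\dots\,]$, see \citet{fw}. The number $r(C)$ is the dimension of the similarity orbit of $C$; see \citet{de}. Orthonormal coordinates on the unstable subspace are used by \citet{hwq} in learning to stabilize. More recently, \citet{rah} bounded the size of filter-based online predictors from above and below in terms of a count of difficult modes. Their results concern input--output prediction along bounded trajectories, a different setting from \eqref{eq:risk}.

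We have not determined the exact threshold for small perturbations. It equals $u^2$ when $u=\dx$, since the class of all matrices has that dimension. In general it can be larger. In the second part of Theorem~\ref{thm:main} we may take $R$ close to $Q$, and then $P=I+(Q-R)(R^\top R)^{-1}R^\top$ is close to the identity. For such systems the bound $\dx(u-1)$ thus applies to small perturbations too. Is there a formula like \eqref{eq:tau} for this problem?

\appendix

\section{An Auxiliary Lemma}

The following lemma is used only for the optimality statement in Theorem~\ref{thm:exact}. None of the lower bounds depends on it.

\begin{lemma}\label{lem:param}
The closure of the set of matrices \eqref{eq:family} is the image of a $\tau$-dimensional manifold under a smooth map.
\end{lemma}

\begin{proof}
We use three standard properties of semialgebraic sets \citep[Chapters 2 and 9]{bcr}.
\begin{itemize}
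    \item[(i)] Images under semialgebraic maps, finite unions and closures of semialgebraic sets are semialgebraic. A finite union has the largest dimension of its members, and taking the closure preserves dimension.
    \item[(ii)] If every nonempty fiber of a continuous semialgebraic map has dimension $f$, then the dimension of the domain is that of the image plus $f$.
    \item[(iii)] A semialgebraic set of dimension $d$ is a finite union of smooth submanifolds, each diffeomorphic to a cube $(0,1)^j$ with $j\leq d$.
\end{itemize}
The fibers of $G\mapsto GCG^{-1}$ are cosets of the group of invertible matrices that commute with $C$. This group is a nonempty open subset of a linear space of dimension $u^2-r(C)$. By (ii), $C'$ ranges over a set of dimension $r(C)$. For fixed $C'=GCG^{-1}$, the identity
\begin{equation}
    YC'-DY=\big((YG)C-D(YG)\big)G^{-1}
\end{equation}
shows that the lower left block in \eqref{eq:family} ranges over a linear space of dimension $r(D)$. By (ii) again, the matrices with a given $\Pi$ form a set of dimension $r(C)+r(D)=\tau$. By (i), the closure of the union over all $\Pi$ is semialgebraic of dimension $\tau$. Decompose it as in (iii). Let $\sfM$ be the disjoint union of one cube $(0,1)^\tau$ for each piece, and map each cube onto its piece, ignoring any surplus coordinates.
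\end{proof}

\end{document}
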